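# Optimization and Bayes over Long Horizons: Critical Training Times for Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformative Bayesian Learning (TransBL), due to Hu and Huang, reweights networks trained by gradient flow so that they represent the Gibbs posterior. We determine how far its sampling efficiency can be raised by changing the loss schedule and training longer. We consider smooth two-layer networks whose width $n$ tends to infinity on $m$ fixed examples, and allow any flow along bounded, signed combinations of the per-example gradients. For training times $n^\tau$ with $0<\tau<1/2$, the optimal efficiency is an explicit step function of $\tau$ that can jump only at $1/3,2/5,3/7,\dots$. For two standard activations we locate the decisive jump: it is at $n^{2/5}$ for softplus and at $n^{3/7}$ for tanh. Take the inverse temperature proportional to $m$. Before the critical time, every asymptotically exact sampler has efficiency $e^{-\Omega(m)}$ on orthonormal inputs with balanced labels and sigmoid loss. After it, on all normalized, separated inputs with bounded Gram norm, a TransBL sampler has efficiency bounded below independently of $m$. That sampler uses one draw from an auxiliary distribution of width-independent dimension. The tangent kernel remains asymptotically constant throughout.

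## 1 Introduction

Gradient-based training and Bayesian inference both turn a random neural network into one that fits the data. The Gibbs posterior optimizes the PAC-Bayesian bound [2], whereas the distribution of trained networks is the one that is easy to draw from.

Hu and Huang [1] connect the two by importance sampling. Their TransBL method weights each trained network by its likelihood and by the changes of energy and entropy along its trajectory. At infinite width and fixed training time $t$, they bound the sampling efficiency below by $c\,e^{-C(t+t^2)}$ [1, Corollary 6]. This guarantee does not depend on the width, but it weakens with time. Moreover, the prefactor in its proof contains the squared partition function, which can be exponentially small in the sample size $m$.

The surrogate loss in TransBL is ours to choose, since the weights correct for it. This raises a first question: **Q1 –** *For a given training time, what is the best efficiency over all loss schedules and all weights?*

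A guarantee that decays exponentially with the data is of limited use, so we also ask: **Q2 –** *Can the efficiency be independent of the sample size as well as the width?*

If it can, the price remains to be found: **Q3 –** *How long must training run for this to be possible?*

We answer these questions for two-layer networks of width $n\to\infty$, trained along bounded, signed combinations of per-example gradients. Our contributions are as follows.

1) For every smooth activation with bounded derivatives and all unit-norm inputs, we find the optimal efficiency at time $n^\tau$, for each $\tau\in(0,1/2)$ other than $1/3,2/5,3/7,\dots$. It is determined by the Lie brackets of the per-example gradients up to a length that depends on $\tau$ (Theorem 3).

2) Suppose the inputs are separated and their Gram matrix has bounded norm. At inverse temperature $\lambda$, we obtain efficiency at least $e^{-C\lambda/m}$ after time $n^{2/5}$ for softplus and $n^{3/7}$ for tanh. These are the two activations in the experiments of [1] (Theorem 4(b)).

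3) Neither exponent can be lowered. For $\lambda=O(m)$ and orthonormal inputs with balanced labels and sigmoid loss, no asymptotically shorter run avoids a loss of $\Omega(\lambda^2/m)-O(1)$, split between log-efficiency and KL divergence from the posterior (Theorem 4(a)).

## 2 Background

This section fixes the model and the two quantities to be traded off. Earlier work is reviewed in Appendix A, and the scope of the assumptions in Appendix B. Proofs are in Appendices C and D.

**Problem Setup** The data are $(s_a,z_a)$, $a=1,\dots,m$, where the $s_a\in\mathbb R^{n_0}$ are unit vectors with Gram matrix $G$. The activation $\sigma$ is smooth, and each of its derivatives of order at least one is bounded. A neuron is a point $\omega=(v,w)\in\mathbb R\times\mathbb R^{n_0}$. Put
$$y_a=w\cdot s_a,\qquad \phi_a(\omega)=v\,\sigma(y_a),\qquad Y_a(\theta)=n^{-1/2}\sum_{i=1}^n\phi_a(\omega_i),$$
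where $\theta=(\omega_1,\dots,\omega_n)$. The prior is $p=\gamma^{\otimes n}$, with $\gamma$ the standard Gaussian measure on neurons. This is the network of [1] with one hidden layer. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$, and set $K_{ab}=\langle\phi_a,\phi_b\rangle$.

**Bayesian Learning** The loss $l(\cdot,z)$ is continuous with values in $[0,1]$. Let $r(Y)=m^{-1}\sum_a l(Y_a,z_a)$ and $L=e^{-\lambda r}$, where $\lambda>0$. The Gibbs posterior is $p_\lambda=L(Y)\,p/Z_{\lambda,n}$. By the central limit theorem,
$$Z_{\lambda,n}\to Z_\lambda=\mathbb E_{Y\sim\mathcal N(0,K)}L(Y)\ge e^{-\lambda}.$$

**Samplers** A *run of duration $T$* draws $\theta(0)\sim p$ and solves
$$\frac{d\theta}{dt}=\sum_{a=1}^m u_a(t)\nabla Y_a(\theta),\qquad |u_a(t)|\le1,\quad 0\le t\le T.\tag{1}$$
The schedule $u$ may depend measurably on the data, on $\theta(0)$ and on extra randomness. Up to a constant change of time, this includes gradient flow on any surrogate loss with bounded derivative, as assumed in [1, Corollary 6]. It also includes time-dependent losses and minibatch flows.

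A *sampler* is a run together with a random weight $W\ge0$ such that $0<\mathbb EW<\infty$. Its output distribution is $q(A)=\mathbb E[W\mathbf 1_{\theta(T)\in A}]/\mathbb EW$. Following [1], we assess it by
$$\mathrm{eff}=\frac{(\mathbb EW)^2}{\mathbb EW^2},\qquad \mathrm{gap}=D_{\rm KL}(q\|p_\lambda).$$
The PAC-Bayesian objective $\mathbb E_q r+D_{\rm KL}(q\|p)/\lambda$ exceeds its minimum by exactly $\mathrm{gap}/\lambda$. A sequence of samplers indexed by $n$ is *asymptotically exact* if $\mathrm{gap}\to0$. All limits in $n$ keep the data and $\lambda$ fixed.

## 3 Training by Scheduled Gradient Flow

Under (1), all neurons follow the same vector field $n^{-1/2}\sum_a u_aX_a$, where
$$X_a=\nabla\phi_a=\sigma(y_a)\,\partial_v+vP_a,\qquad P_a=\sigma'(y_a)\,s_a\cdot\nabla_w .$$
We identify vector fields with derivations, so that $[\xi,\eta]=\xi\eta-\eta\xi$.

If $\varepsilon=T/\sqrt n\le1$, a neuron moves by at most $C\varepsilon(1+|\omega|)$. The tangent kernel $n^{-1}\sum_iX_a(\omega_i)\cdot X_b(\omega_i)$ of [3] therefore changes by $O_P(\varepsilon)$. It is asymptotically constant whenever $T=o(\sqrt n)$.

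Let $\mathfrak g_k$ be the real linear span of the Lie monomials of length at most $k$ in $X_1,\dots,X_m$. The Gaussian divergence $\delta\xi=\omega\cdot\xi-\operatorname{div}\xi$ is the rate of change of energy minus entropy along $\xi$. Integration by parts gives
$$\mathbb E_\gamma[\xi g]=\langle\delta\xi,g\rangle,\qquad \|\delta\xi\|^2=\mathbb E_\gamma\big[|\xi|^2+\operatorname{Tr}\big((\nabla\xi)^2\big)\big].\tag{2}$$

Let $H_k=\delta\mathfrak g_k$. Choose an orthonormal basis $e_1,\dots,e_d$ of $H_k$ and fields $\xi_j\in\mathfrak g_k$ with $\delta\xi_j=e_j$. For a function $g$ of one neuron, write $N_g(\theta)=n^{-1/2}\sum_i(g(\omega_i)-\mathbb E_\gamma g)$. Split the outputs as
$$Y=U+MQ,\qquad Q=(N_{e_j})_{j\le d},\qquad M_{aj}=\langle\phi_a,e_j\rangle .$$
Under the prior, $(U,Q)$ converges in law to an independent pair $U_\infty\sim\mathcal N(0,C_k)$ and $Q_\infty\sim\mathcal N(0,I_d)$, where $C_k=K-MM^T$. With $\phi_x=\sum_ax_a\phi_a$,
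$$x^TC_kx=\operatorname{dist}(\phi_x,H_k)^2 .\tag{3}$$

A short run cannot move $U$ unless it moves $Q$ very far.

**Lemma 1.** *Let $T_n=o(n^{k/(2k+2)})$ and $\varepsilon=T_n/\sqrt n$. The changes of $U$ and $Q$ over a run of duration $T_n$ satisfy*
$$|\Delta U|\le C\varepsilon\,|\Delta Q|+o_P(1),$$
*where neither $C$ nor the $o_P(1)$ term depends on the schedule.*

## 4 Transformative Bayesian Learning with Commutators

Conversely, $Q$ can be moved at will by schedules that form nested loops. For a diffeomorphism $\theta\mapsto\hat\theta$, let $\Delta V=(|\hat\theta|^2-|\theta|^2)/2$ and $\Delta S=\log\det\nabla_\theta\hat\theta$ be the energy and entropy changes of [1].

**Lemma 2.** *For each $\alpha\in\mathbb R^d$ there is a deterministic schedule, of duration at most $C(1+|\alpha|)n^{(k-1)/(2k)}$, whose end map $\theta\mapsto\hat\theta$ satisfies*
$$Q(\hat\theta)=Q(\theta)+\alpha+o_P(1),\qquad U(\hat\theta)=U(\theta)+o_P(1),$$
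$$\Delta V-\Delta S=\alpha\cdot Q(\theta)+\tfrac12|\alpha|^2+o_P(1).$$
*Here $\theta\sim p$, and the supremum of each error over any bounded set of $\alpha$ is $o_P(1)$.*

Let $\gamma_d$ be the standard Gaussian density on $\mathbb R^d$. Define
$$h(U)=\int L(U+MQ')\gamma_d(Q')\,dQ',\qquad \pi(Q'\mid U)=\frac{L(U+MQ')\gamma_d(Q')}{h(U)} .$$
The *commutator sampler* of order $k$ with time budget $T$ has three steps.

1. Draw $\theta\sim p$ and $Q'\sim\pi(\cdot\mid U(\theta))$. Set $\alpha=Q'-Q(\theta)$.
2. Run the schedule of Lemma 2 for $\alpha$ if it fits in the budget, and otherwise use $u=0$. Call the result $\hat\theta$.
3. With $\Delta S$ computed at fixed $\alpha$, assign the weight $W=\min(W^\circ,1)$, where
$$W^\circ=e^{-\lambda r(Y(\hat\theta))-\Delta V+\Delta S}\;\frac{\gamma_d(Q(\hat\theta)-\alpha)}{\pi(Q'\mid U(\theta))}.\tag{4}$$

This is TransBL with weight clipping, on a state space enlarged by $d$ coordinates. The number $d$ does not depend on the width, and no noise is added to the parameters.

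## 5 Trade-off between Training Time and Sampling Efficiency

Note that $\mathbb Eh(U_\infty)=Z_\lambda$. Define
$$E_k=\frac{Z_\lambda^2}{\mathbb E\,h(U_\infty)^2},\qquad D_k=-2\log\mathbb E\sqrt{h(U_\infty)/Z_\lambda}.$$

**Theorem 3.** *Fix $k\ge1$.*

*(a) If $T_n=o(n^{k/(2k+2)})$, every sequence of samplers of duration $T_n$ satisfies*
$$\liminf_n\big(\mathrm{gap}+\log(1/\mathrm{eff})\big)\ge D_k .$$
*If the sequence is asymptotically exact, then $\limsup_n\mathrm{eff}\le E_k$.*

*(b) If $T_n/n^{(k-1)/(2k)}\to\infty$, the commutator sampler of order $k$ is asymptotically exact, and $\mathrm{eff}\to E_k$.*

The reflection $v\mapsto-v$ sends every $X_a$ to $-X_a$. The divergence of a monomial of length $j$ therefore has parity $(-1)^j$ in $v$. Since $\phi_x$ is odd in $v$, (3) gives $C_{2j+2}=C_{2j+1}$, and hence $E_{2j+2}=E_{2j+1}$. So for every $j\ge0$, the optimal efficiency of asymptotically exact sampling at time $n^\tau$ is
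$$E_{2j+1}\qquad\text{whenever}\qquad \frac{j}{2j+1}<\tau<\frac{j+1}{2j+3}.$$

## 6 Softplus and Tanh Networks

### 6.1 Critical Training Times

We now find the step at which the exponential dependence on $m$ disappears.

**Theorem 4.** *Let either $\sigma(y)=\log(1+e^y)$ and $\tau_\sigma=2/5$, or $\sigma=\tanh$ and $\tau_\sigma=3/7$.*

*(a) Suppose the inputs are orthonormal, half of the labels are $+1$ and half are $-1$, the loss is $l(y,z)=1/(1+e^{yz})$, and $\lambda\le\kappa m$. If $T_n=o(n^{\tau_\sigma})$, every sequence of samplers of duration $T_n$ satisfies*
$$\liminf_n\big(\mathrm{gap}+\log(1/\mathrm{eff})\big)\ge c\,\lambda^2/m-C,$$
*where $c,C>0$ depend only on $\sigma$ and $\kappa$.*

*(b) Suppose $\|G\|_{\rm op}\le\Lambda$ and $|G_{ab}|\le1/2$ for $a\ne b$. Let the labels, $\lambda$ and the loss of Section 2 be arbitrary. If $T_n/n^{\tau_\sigma}\to\infty$, there is an asymptotically exact commutator sampler of duration $T_n$ with*
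$$\lim_n\mathrm{eff}\ge Z_\lambda^{C/m}\ge e^{-C\lambda/m},$$
*where $C$ depends only on $\sigma$ and $\Lambda$.*

The data in (a) satisfy the hypotheses of (b), so both exponents are sharp. Part (b) also applies, with high probability, to independent uniform inputs on a high-dimensional sphere when $m=O(n_0)$.

Take $\lambda=m$ large, with the data of (a). Before the critical time, either the efficiency is exponentially small or the PAC-Bayesian objective is suboptimal by a constant. After it, a constant number of trained networks gives one effective posterior sample. If instead $\sqrt m\ll\lambda\ll m$, the optimal efficiency of asymptotically exact sampling jumps from $o(1)$ to $1-o(1)$ as $m\to\infty$.

### 6.2 Averaging over the Training Set

Fix $x\in\mathbb R^m$. Put $F=\sum_ax_a\sigma(y_a)$ and $P=\sum_ax_aP_a$, and write
$$X=\nabla\phi_x=A+B,\qquad A=F\partial_v,\qquad B=vP .$$
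The field $A$ trains only the output layer, and $\delta A=\phi_x$. By (3), it suffices to approximate $A$ by brackets of full gradients. We do so by bracketing $X$ repeatedly with one example and averaging over that example.

Write $\mathrm{ad}_b=[X_b,\cdot\,]$. Define $f_0=\sigma$ and $f_{j+1}=\sigma'f_j'$, so that $f_1=\sigma'^2$ and $f_2=2\sigma'^2\sigma''$. In the following identities each $f_j$ is evaluated at $y_b$. We have
$$X_bv=f_0,\qquad X_bf_j=vf_{j+1},\qquad \mathrm{ad}_bP_b=-f_1\partial_v .$$

Call a field $\eta$ *decoupled from $b$* if it is constant in the direction $s_b$ and has no component along $s_b$. Let $\eta^v$ be its $v$-component and $\dot\eta$ its componentwise $v$-derivative. For a decoupled field,
$$\mathrm{ad}_b\eta=f_0\dot\eta-\eta^vP_b,\qquad \mathrm{ad}_b^2\eta=f_1(v\dot\eta+\eta^v\partial_v)+f_0^2\ddot\eta-2f_0\dot\eta^vP_b .\tag{5}$$
If $X$ is decoupled from $b$, then with $J=f_0P-FP_b$ the Leibniz rule gives
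$$\begin{aligned}\mathrm{ad}_bX&=J,&\mathrm{ad}_b^2X&=f_1X,\\ \mathrm{ad}_b^3X&=vf_2X+f_1J,\qquad&\mathrm{ad}_b^4X&=(f_0f_2+f_1^2+v^2f_3)X+2vf_2J.\end{aligned}\tag{6}$$

These identities remain approximately true on average over $b$, without decoupling. Say that a scalar, vector or tensor field is $\mathcal O(t)$ if, for all $i\ge0$ and $1\le q<\infty$, the $L^q(\gamma)$ norm of its $i$-th derivative is at most $C_{i,q}\,t$. Tensors carry the Hilbert–Schmidt norm. The constants may depend on $\sigma$ and $\Lambda$, but not on $m$, $n_0$ or the inputs.

**Lemma 5.** *Suppose $\|G\|_{\rm op}\le\Lambda$, fix $j$, and let $\mathcal A_j=m^{-1}\sum_b\mathrm{ad}_b^j$. Define $\mathcal M_j\eta$ by taking the formula for $\mathrm{ad}_b^j\eta$ that holds for decoupled $\eta$, deleting its $P_b$ terms, and averaging its coefficients over $y_b\sim\mathcal N(0,1)$. If $\eta=\mathcal O(1)$, then $\mathcal M_j\eta=\mathcal O(1)$ and*
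$$\mathcal A_j\eta=\mathcal M_j\eta+\mathcal O(m^{-1/2}).$$

Write $\overline f$ for the standard Gaussian mean of a function of one variable. From (5) and (6),
$$\mathcal M_3X=\overline{f_2}\,vX+\overline{f_0f_1}\,P,\qquad \mathcal M_1\mathcal M_3X=\overline{f_0}\;\overline{f_2}\,(X+B),\tag{7}$$
$$\mathcal M_4X=\big(\overline{f_0f_2}+\overline{f_1^2}\big)X+\overline{f_3}\,v^2X+2\,\overline{f_0f_2}\,B .\tag{8}$$
For softplus, (7) separates the two layers with brackets of length five. For tanh, the coefficient $\overline{f_0}\;\overline{f_2}$ vanishes. We then use (8) and spend two more brackets to remove $v^2X$.

**Proposition 6.** *Under the hypotheses of Theorem 4(b), $C_5\preceq(C/m)K$ for softplus and $C_7\preceq(C/m)K$ for tanh, with $C=C(\sigma,\Lambda)$.*

### 6.3 Orthonormal Inputs

For orthonormal inputs, $X_a$ is decoupled from every $b\ne a$. The identities (6) are then exact, and they show that shorter brackets cannot succeed.

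**Proposition 7.** *There is an absolute constant $\rho>0$ such that, for any number of orthonormal inputs, $C_4\succeq\rho^2I$ for softplus and $C_6\succeq\rho^2I$ for tanh.*

## 7 Conclusion

For wide two-layer networks, the best efficiency of reweighted gradient training is governed by the length of the Lie brackets that the training time can afford. Length five is decisive for softplus and length seven for tanh. On separated inputs with bounded Gram norm, the worst-case critical times are therefore $n^{2/5}$ and $n^{3/7}$. Both transitions occur while the tangent kernel is constant, so a limit taken at fixed training time cannot detect them. We leave the corresponding exponents for deeper networks open.

## References

[1] Z. Hu and H. Huang. Optimization and Bayes: A trade-off for overparameterized neural networks. NeurIPS, 2023.

[2] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

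[3] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[4] E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. ALT, 2025.

[5] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[6] B. He, B. Lakshminarayanan and Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.

[7] A. Matthews, J. Hron, R. Turner and Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. NeurIPS Workshop on Advances in Approximate Bayesian Inference, 2017.

[8] J. Hron, R. Novak, J. Pennington and J. Sohl-Dickstein. Wide Bayesian neural networks have a simple weight posterior: Theory and accelerated sampling. ICML, 2022.

[9] N. Tiwary, M. Jhajharia and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.

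[10] D. Roberts, S. Yaida and B. Hanin. *The Principles of Deep Learning Theory*. arXiv:2106.10165, 2021.

[11] E. Boix-Adserà and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

[12] J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.

[13] Z. Li, T. Wang, J. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. NeurIPS, 2022.

[14] S. Marcotte, R. Gribonval and G. Peyré. Abide by the law and follow the flow: Conservation laws for gradient flows. NeurIPS, 2023.

[15] K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.* 65, 1957.

[16] P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths*, Chapter 7. Cambridge, 2010.

[17] M. Mauhart and P. Michor. Commutators of flows and fields. *Arch. Math. (Brno)* 28, 1992.

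[18] A. Nagel, E. Stein and S. Wainger. Balls and metrics defined by vector fields I. *Acta Math.* 155, 1985.

[19] A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26, 2009.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[21] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

## A Related Works

**Densities of Trained Networks** The closest work is [1]. We take from it the problem, the energy–entropy weight, weight clipping and the use of an enlarged state space. Clerico et al. [4] track the same density to obtain PAC-Bayesian bounds for deterministic training. Both give guarantees for a prescribed flow. Theorems 3 and 4 optimize over schedules and weights, at times that grow with the width, and include matching converses.

**Posterior Sampling in Wide Networks** Ordinary training of all layers does not generally reproduce the Bayesian posterior [5, 6]. Known remedies modify the model [6] or, for Gaussian likelihoods, act on the output layer alone [7, 8]. The latter idea explains why $A$ is the right field to approximate in Section 6.2. Tiwary et al. [9] prove functional inequalities that give fast mixing of Langevin dynamics at large width. These methods lie outside the class (1).

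**Beyond the Kernel Limit** At infinite width, a broad class of optimizers reaches the same trained predictor [10, Section 10.2.2]. Boix-Adserà and Littwin [11] give tight conditions for the kernel approximation under a fixed square loss, and [12] develops higher-order corrections. Lie brackets of gradient fields are used in [13] to study implicit bias and in [14] to count exact conservation laws. Lemma 1 instead concerns an approximate conservation law with a width-dependent lifetime.

**Tools** The Chen–Fliess expansion, Chen's theorem [15, 16], group commutators [17] and the steering of many points by one control [19] are standard in geometric control. So is the fact that a displacement $t$ along a bracket of length $k$ costs time $t^{1/k}$ [18]. Lemma 2 is a local asymptotic normality statement in the sense of Le Cam.

## B Discussion of the Assumptions

1. The network has one hidden layer, and the width tends to infinity before $m$ grows. We give no bound on the width required, and no result at times of exactly the critical order.

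2. The lower bounds concern flows along full per-example gradients, with one learning rate for both layers, as in the infinite-width analysis of [1]. They do not cover frozen layers, parameter noise or gradients at additional inputs.

3. The constructed schedule depends on the initialization and uses ascent as well as descent. We do not claim that a fixed surrogate loss attains it.

4. Efficiency counts trained networks, as in [1]. The commutator sampler also draws from $\pi(\cdot\mid U)$ and evaluates $h$. These tasks do not depend on the width, but we do not bound their cost in $m$.

5. Sharpness in Theorem 4 is in the worst case over the inputs allowed in part (b). Particular inputs may admit a shorter time.

## C Proofs for Sections 3–5

Constants in this appendix may depend on the data, $\sigma$, $\lambda$ and $k$. The fields $X_a$ and all their derivatives are $O(1+|\omega|)$. By Grönwall's inequality, their flows over bounded times grow at most linearly in $\omega$, and each derivative of such a flow in $(t,\omega)$ is $O(e^{C|\omega|})$. Finite compositions of flows have the same two properties.

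*Proof of Lemma 1.* Rescale time so that each neuron solves $d\omega/dt=\sum_au_aX_a$ on $[0,\varepsilon]$. For a word $I=(a_1,\dots,a_j)$, put $X_I=X_{a_1}\cdots X_{a_j}$ and
$$c_I=\int_{0<t_1<\dots<t_j<\varepsilon}u_{a_1}(t_1)\cdots u_{a_j}(t_j)\,dt,\qquad |c_I|\le\varepsilon^{j}.$$
Let $g$ be smooth, with all derivatives of polynomial growth. Applying the fundamental theorem of calculus $k+1$ times gives
$$g(\omega(\varepsilon))=g(\omega)+\sum_{1\le|I|\le k}c_I\,X_Ig(\omega)+O\big(\varepsilon^{k+1}(1+|\omega|)^C\big).$$
Sum over the neurons. Each $N_{X_Ig}(\theta(0))$ is $O_P(1)$, and $\sqrt n\,\varepsilon^{k+1}\to0$ by hypothesis. Uniformly over schedules,
$$\Delta N_g=\sqrt n\sum_{1\le|I|\le k}c_I\,\mathbb E_\gamma[X_Ig]+o_P(1).\tag{9}$$

Chen's theorem [15, 16] states that, in the tensor algebra truncated at level $k$, the logarithm of $1+\sum_Ic_II$ is a Lie polynomial. Its coefficients of degree $j$ are $O(\varepsilon^j)$. Let $\xi\in\mathfrak g_k$ be the field obtained by substituting the $X_a$ for its letters. As differential operators,
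$$\sum_{1\le|I|\le k}c_IX_I=\sum_{j=1}^k\frac{\xi^j}{j!}+\sum_{k<|I|\le k^2}O(\varepsilon^{k+1})X_I .$$
By (2), $\mathbb E_\gamma[\xi^jg]=\langle\delta\xi,\xi^{j-1}g\rangle$. Also $\|\xi^{j-1}g\|=O(\varepsilon)$ for $j\ge2$. Hence (9) becomes
$$\Delta N_g=\sqrt n\,\langle\delta\xi,g\rangle+O\big(\varepsilon\sqrt n\,\|\delta\xi\|\big)+o_P(1).$$

Take $g=e_1,\dots,e_d$. Since $\delta\xi\in H_k$, we get $\sqrt n\|\delta\xi\|\le2|\Delta Q|+o_P(1)$ for large $n$. Now take $g=\phi_a-\sum_jM_{aj}e_j$. Then $N_g=U_a$ and $\langle\delta\xi,g\rangle=0$, which proves the lemma. $\square$

*Proof of Lemma 2.*

**The schedule.** To each right-nested monomial $\eta$ of length $j\le k$ we attach a composition of flows $\Psi_\eta(t_1,\dots,t_j)$. Set $\Psi_{X_a}=e^{t_1X_a}$ and
$$\Psi_{[X_a,\eta']}=\Psi_{\eta'}^{-1}\circ e^{-t_1X_a}\circ\Psi_{\eta'}\circ e^{t_1X_a},$$
with $\Psi_{\eta'}$ evaluated at $(t_2,\dots,t_j)$. The map $\Psi_\eta$ is the identity whenever some $t_i=0$. Therefore
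$$\Psi_\eta(t)=\mathrm{id}+t_1\cdots t_j\int_{[0,1]^j}(\partial_1\cdots\partial_j\Psi_\eta)(r_1t_1,\dots,r_jt_j)\,dr.\tag{10}$$
Moreover $\partial_1\cdots\partial_j\Psi_\eta(0)=\eta$. Indeed, by induction and (10), the $t_1$-derivative at $t_1=0$ is
$$X_a-(\nabla\Psi_{\eta'})^{-1}X_a\circ\Psi_{\eta'}=t_2\cdots t_j\big([X_a,\eta']+O(|t|)\big).$$

Write $\xi_\alpha=\sum_j\alpha_j\xi_j=\sum_\eta c_\eta(\alpha)\eta$, where $\eta$ runs over right-nested monomials and each $c_\eta$ is linear. For $\eta$ of length $j$, choose
$$t_1=c_\eta(\alpha)n^{-1/(2j)},\qquad t_2=\dots=t_j=n^{-1/(2j)} .$$
Let $\Phi$ be the composition of the resulting maps in a fixed order. Applying $e^{tX_a}$ to all neurons takes training time $\sqrt n|t|$. So $\Phi$ is realized by a schedule of the stated duration.

By (10) and the bounds on flows,
$$\Phi=\mathrm{id}+n^{-1/2}\zeta,\qquad \zeta=\xi_\alpha+R_{n,\alpha}.$$
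For bounded $\alpha$, the field $R_{n,\alpha}$ and each of its derivatives in $(\alpha,\omega)$ are $O(n^{-1/(2k)}e^{C|\omega|})$. Composing the factors adds to $R_{n,\alpha}$ only terms of order $n^{-1/2}e^{C|\omega|}$.

**The shifts.** Let $g$ be as in the preceding proof. Taylor's formula, the law of large numbers and (2) give
$$\Delta N_g=\frac1n\sum_i(\xi_\alpha g)(\omega_i)+o_P(1)=\sum_j\alpha_j\langle e_j,g\rangle+o_P(1).$$
This is uniform over bounded $\alpha$, because the main term is linear in $\alpha$. The claims for $Q$ and $U$ follow.

**Energy and entropy.** With probability tending to one, $\max_i|\omega_i|\le C\sqrt{\log n}$, so $n^{-1/2}\nabla\zeta(\omega_i)$ is uniformly small. Expanding the log-determinant,
$$\Delta V-\Delta S=\frac1{\sqrt n}\sum_i\delta\zeta(\omega_i)+\frac1{2n}\sum_i\Big(|\zeta|^2+\operatorname{Tr}\big((\nabla\zeta)^2\big)\Big)(\omega_i)+o_P(1).$$
By (2), the second term tends to $\|\delta\xi_\alpha\|^2/2=|\alpha|^2/2$, uniformly over bounded $\alpha$.

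The first term is $\alpha\cdot Q+n^{-1/2}\sum_i\delta R_{n,\alpha}(\omega_i)$. The summands in the last sum are independent and centered, and so are their $\alpha$-derivatives. That normalized sum and each of its $\alpha$-derivatives thus have $L^2$ norm $O(n^{-1/(2k)})$. The Sobolev embedding $W^{d,2}\subset L^\infty$ on a ball of $\mathbb R^d$ shows that its supremum over the ball is $o_P(1)$. $\square$

*Proof of Theorem 3(a).* It suffices to treat subsequences along which $\mathrm{gap}\to\mathsf g<\infty$ and $\mathrm{eff}\to\mathsf e>0$. Let $\tilde{\mathbb P}=W\,\mathbb P/\mathbb EW$. By Cauchy–Schwarz,
$$\tilde{\mathbb P}(A)\le\sqrt{\mathbb P(A)/\mathrm{eff}} .$$
So $(U,Q)(\theta(0))$ is tight under $\tilde{\mathbb P}$, and the error term of Lemma 1 vanishes in $\tilde{\mathbb P}$-probability.

The vector $Q(\theta(T_n))$ is also tight under $\tilde{\mathbb P}$. This follows from $p_\lambda\le e^\lambda p$ and the entropy inequality
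$$q(A)\le\frac{\mathrm{gap}+\log2}{\log(1/p_\lambda(A))}.$$
Lemma 1 now gives $\Delta U\to0$ in $\tilde{\mathbb P}$-probability. Along a further subsequence, $U(\theta(0))$ and $U(\theta(T_n))$ therefore have a common limit law $\nu$ under $\tilde{\mathbb P}$.

The law of $U$ tends to $\mu=\mathcal N(0,C_k)$ under $p$. Since $L$ is bounded and continuous, it tends to $\mu_\lambda=h\mu/Z_\lambda$ under $p_\lambda$. Both the KL and $\chi^2$ divergences decrease under measurable maps and are jointly weakly lower semicontinuous. Applying these facts at times $T_n$ and $0$ respectively gives
$$D_{\rm KL}(\nu\|\mu_\lambda)\le\mathsf g,\qquad 1+D_{\chi^2}(\nu\|\mu)\le1/\mathsf e .$$

If $\mathsf g=0$, then $\nu=\mu_\lambda$, and the second inequality reads $\mathsf e\le E_k$. In general, Jensen's inequality gives $D_{\rm KL}(\nu\|\mu)\le\log(1/\mathsf e)$. With $\nu_*$ the probability measure proportional to $\sqrt h\,\mu$,
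$$\mathsf g+\log(1/\mathsf e)\ge D_{\rm KL}(\nu\|\mu_\lambda)+D_{\rm KL}(\nu\|\mu)=2D_{\rm KL}(\nu\|\nu_*)+D_k\ge D_k.\qquad\square$$

*Proof of Theorem 3(b).* Let $g$ be a bounded measurable function of the parameters. In $\mathbb E[W^\circ g(\hat\theta)]$, change variables from $Q'$ to $\alpha$ at fixed $\theta$, and then from $\theta$ to $\hat\theta$ at fixed $\alpha$. The second map is a diffeomorphism. By (4),
$$\mathbb E[W^\circ g(\hat\theta)]=\iint g(\hat\theta)L(Y(\hat\theta))\,p(\hat\theta)\,\gamma_d(Q(\hat\theta)-\alpha)\,d\alpha\,d\hat\theta=Z_{\lambda,n}\,\mathbb E_{p_\lambda}g.\tag{11}$$

Since $\pi(\cdot\mid U)\le e^\lambda\gamma_d$, the vector $\alpha$ is tight. The schedule therefore fits in the budget with probability tending to one. By its uniformity, Lemma 2 applies to this random $\alpha$. Writing $U,Q$ for the initial values, we obtain
$$L(Y(\hat\theta))=L(U+MQ')+o_P(1),$$
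$$e^{-\Delta V+\Delta S}\gamma_d(Q(\hat\theta)-\alpha)=(1+o_P(1))\,\gamma_d(Q+\alpha)=(1+o_P(1))\,\gamma_d(Q').$$
Thus $W^\circ=h(U)+o_P(1)$. As $h\le1$, the clipped weight also satisfies $W=h(U)+o_P(1)$.

Bounded convergence gives $\mathbb EW\to Z_\lambda$ and $\mathbb EW^2\to\mathbb Eh(U_\infty)^2$, so $\mathrm{eff}\to E_k$. Finally, $W\le W^\circ$ and (11) imply $q\le(Z_{\lambda,n}/\mathbb EW)\,p_\lambda$. Hence $\mathrm{gap}\le\log(Z_{\lambda,n}/\mathbb EW)\to0$. $\square$

## D Analysis of Softplus and Tanh Networks

### D.1 Above the Critical Time

We use two dimension-free facts. For $i\ge1$, the matrix $G^{\circ(i-1)}\circ(\Lambda I-G)$ is positive semidefinite by the Schur product theorem, where $\circ$ denotes the entrywise product. Therefore
$$\Big|\sum_bc_b\,s_b^{\otimes i}\Big|^2=c^TG^{\circ i}c\le\Lambda|c|^2 .\tag{12}$$
The Gaussian Poincaré inequality in $L^q$ [20] states that
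$$\|g-\mathbb E_\gamma g\|_{L^q}\le C_q\|\nabla g\|_{L^q},\qquad 1\le q<\infty.\tag{13}$$

*Proof of Lemma 5.* Let $\mathbf e$ be the unit vector in the $v$ direction. For any field $\zeta$, with $\sigma$ evaluated at $y_b$,
$$\mathrm{ad}_b\zeta=\sigma\,\partial_{\mathbf e}\zeta+v\sigma'\,\partial_{s_b}\zeta-(\zeta\cdot\mathbf e)\sigma's_b-(\zeta\cdot s_b)(\sigma'\mathbf e+v\sigma''s_b).$$
Recall that $|s_b|=1$ and $s_b\perp\mathbf e$. By induction, $\mathrm{ad}_b^j\eta$ is a sum of boundedly many terms, whose form is the same for every $b$. Each term is a product of the following factors:

- a coefficient $v^tf(y_b)$, where $f$ is a polynomial in $\sigma$ and its derivatives;
- a derivative of $\eta$ along directions from $\{\mathbf e,s_b\}$, which is either kept as a vector, or paired with $\mathbf e$ or $s_b$ and then multiplied by $\mathbf e$ or $s_b$.

Suppose the vector $s_b$ occurs $i$ times in the second factor. The average of the term over $b$ is then a contraction of $v^t$ times a derivative of $\eta$ with
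$$T_i=m^{-1}\sum_bf(y_b)\,s_b^{\otimes i}.$$
For $i\ge1$, (12) gives $|T_i|^2\le\Lambda m^{-2}\sum_bf(y_b)^2$. Derivatives of $T_i$ have the same form, so $T_i=\mathcal O(m^{-1/2})$. For $i=0$, the same estimate for the derivatives, together with (13), gives $T_0=\overline f+\mathcal O(m^{-1/2})$.

The Hilbert–Schmidt norm of a contraction is at most the product of the norms. By the Leibniz rule and Hölder's inequality, $\mathcal A_j\eta$ therefore equals the sum of the terms with $i=0$, with $f$ replaced by $\overline f$, up to $\mathcal O(m^{-1/2})$. That sum is $\mathcal O(1)$.

It remains to identify the sum. Once $\eta$ has been differentiated along $s_b$ or paired with $s_b$, it remains so under further brackets. The decoupled formula discards exactly these terms. Among the remaining terms, those with $i\ge1$ are the multiples of $P_b$. So the sum is $\mathcal M_j\eta$. $\square$

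*Proof of Proposition 6.*

**Normalization.** Let $\hat\sigma_j$ be the normalized Hermite coefficients of $\sigma$, so that $K=\sum_j\hat\sigma_j^2G^{\circ j}$. Since $\sum_bG_{ab}^2=(G^2)_{aa}\le\Lambda$, we have
$$\sum_{b\ne a}|G_{ab}|^j\le2^{2-j}\Lambda\qquad(j\ge2).$$
As $\sigma$ is not a polynomial, we can choose $j$ with $\hat\sigma_j\ne0$ and $2^{2-j}\Lambda\le1/2$. Then $K\succeq\hat\sigma_j^2I/2$.

Fix $x$ with $x^TKx=1$. Then $|x|\le C$ and $|\mathbb E_\gamma F|\le\|F\|=1$. By (12) and (13), $F=\mathcal O(1)$, and hence $X=\mathcal O(1)$.

It suffices to find $\xi\in\mathfrak g_k$ with $\xi=B+\mathcal O(m^{-1/2})$. In that case (2) gives
$$\|\phi_x-\delta(X-\xi)\|^2=\|\delta(\xi-B)\|^2\le C/m,$$
and (3) finishes the proof.

**Softplus.** Here $f_0>0$ and $f_2>0$. By (7) and two applications of Lemma 5, we may take
$$\xi=\big(\overline{f_0}\;\overline{f_2}\big)^{-1}\mathcal A_1\mathcal A_3X-X\in\mathfrak g_5 .$$

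**Tanh.** By (5), $\mathcal M_2\eta=\overline{f_1}(v\dot\eta+\eta^v\partial_v)+\overline{f_0^2}\,\ddot\eta$. Thus
$$\mathcal M_2X=\overline{f_1}X,\qquad\mathcal M_2B=\overline{f_1}B,\qquad\mathcal M_2(v^2X)=3\overline{f_1}\,v^2X+\overline{f_0^2}\,(2X+4B).$$
By (8) and Lemma 5, for some absolute constant $c'$,
$$(\mathcal A_2-3\overline{f_1})\mathcal A_4X=c'X+4c_*B+\mathcal O(m^{-1/2}),\qquad c_*=\overline{f_3}\;\overline{f_0^2}-\overline{f_1}\;\overline{f_0f_2}.$$
The left side lies in $\mathfrak g_7$, so we only need $c_*\ne0$.

Put $\chi=\sigma'=1-\sigma^2$. Then $\chi'=-2\sigma\chi$, $f_1=\chi^2$ and $f_2=-4\sigma\chi^3$. Gaussian integration by parts applied to $\sigma^3\chi^3$ gives
$$3\,\overline{\sigma^2\chi^3(3\chi-2)}=\overline{y\sigma^3\chi^3}\ge0 .$$
A second integration by parts, with $y\sigma\ge\sigma^2$, then gives
$$\overline{f_3}=\overline{(y+2\sigma)\chi f_2}\le-12\,\overline{\sigma^2\chi^4}\le-8\,\overline{\sigma^2\chi^3}<0.\tag{14}$$
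Consequently $c_*\le-4\,\overline{\sigma^2\chi^3}\,\big(2\overline{\sigma^2}-\overline{\chi^2}\big)$. Finally,
$$\overline{\chi^2}\le\frac1{\sqrt{2\pi}}\int\chi^2\,dy=\frac{4}{3\sqrt{2\pi}}<0.532 .$$
So $\overline\chi<0.73$ and $2\overline{\sigma^2}>0.54$. Hence $c_*<0$. $\square$

*Proof of Theorem 4(b).* Take $k=5$ for softplus and $k=7$ for tanh, so that $(k-1)/(2k)=\tau_\sigma$. By Theorem 3(b), it remains to bound $E_k$.

Proposition 6 gives $C_k\preceq\epsilon K$ with $\epsilon=\min(1,C/m)$. Write $Y_\infty=U_\infty+U'+U''$, with independent centered Gaussian summands of covariances $C_k$, $\epsilon K-C_k$ and $(1-\epsilon)K$. Then $h(U_\infty)=\mathbb E[L(Y_\infty)\mid U_\infty]$.

Nelson's hypercontractive inequality [21] states that the Gaussian noise operator with correlation $\sqrt\epsilon$ is a contraction from $L^{1+\epsilon}$ to $L^2$. Combining it with Jensen's inequality and $L\le1$,
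$$\mathbb Eh(U_\infty)^2\le\mathbb E\Big[\mathbb E[L(Y_\infty)\mid U_\infty+U']^2\Big]\le\big(\mathbb EL(Y_\infty)^{1+\epsilon}\big)^{2/(1+\epsilon)}\le Z_\lambda^{2/(1+\epsilon)} .$$
Therefore $E_k\ge Z_\lambda^{2\epsilon}\ge Z_\lambda^{2C/m}$. $\square$

### D.2 Below the Critical Time

*Proof of Proposition 7.* For each activation we construct a function $g(v,y)$, independent of $m$, with unit Gaussian norm and $\mathbb E[g\mid v]=0$. The functions $g_a=g(v,y_a)$ will satisfy
$$g_a\perp H_k,\qquad \langle g_a,\phi_a\rangle=\rho>0 .$$
The $y_a$ are independent, so the $g_a$ are orthonormal and $\langle g_a,\phi_b\rangle=0$ for $a\ne b$. Bessel's inequality and (3) then give $x^TC_kx\ge\rho^2|x|^2$.

For distinct $a,b,c$, (5) and (6) give
$$\mathrm{ad}_c\mathrm{ad}_bX_a=0,\qquad\mathrm{ad}_b^2X_a=f_1(y_b)X_a,\qquad\mathrm{ad}_a\mathrm{ad}_bX_a=-f_1(y_a)X_b.\tag{15}$$
Also $\delta X_a=v\psi(y_a)$, where $\psi=\sigma+y\sigma'-\sigma''$.

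**Softplus, $k=4$.** Monomials of even length have divergence even in $v$. By (15), the divergences of those of length one and three are multiples of $v\psi(y_a)$ and of $vf_1(y_b)\psi(y_a)$ with $a\ne b$.

We may therefore take $g=v\,g_0(y)$, where $g_0$ is the normalized component of $\sigma$ orthogonal to $1,\psi,f_1$. We must check that this component is nonzero. As $y\to-\infty$,
$$\sigma=e^y+o(e^y),\qquad\psi=ye^y+o(e^y),\qquad f_1=o(e^y).$$
An identity $\sigma=c_0+c_1\psi+c_2f_1$ would force $c_0=0$ and then $1=c_1y+o(1)$. This is impossible.

**Tanh, $k=6$.** We take $g$ odd in $y$. The reflection $y_b\mapsto-y_b$ sends $X_b$ to $-X_b$ and fixes the other generators. So $g_a$ is automatically orthogonal to the divergence of a monomial, unless $a$ occurs in it an odd number of times and every other letter an even number of times.

The remaining monomials have length 1, 3 or 5. By the Jacobi identity, we may take them right-nested with innermost letter $a$. In a nonzero monomial of length at least three, the first bracket is with some $b\ne a$. By (15), the second is with $a$ or $b$.

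- If the second bracket is with $a$, we obtain $-\chi(y_a)^2X_b$. Since $\chi'=-2\sigma\chi$, every component of every further bracket is $\chi(y_a)^2$ times a polynomial in $v$ and the values $\sigma(y_c)$.
- If it is with $b$, we obtain $f_1(y_b)X_a$. In length five, the last two letters must coincide. The result is $0$ if they equal $a$, and $\mathrm{ad}_b^4X_a$ if they equal $b$. For any other letter $c$ it is $f_1(y_b)f_1(y_c)X_a$.

For a field $\xi$, let $\tilde\xi$ be the planar field obtained by averaging its $v$- and $y_a$-components over all other coordinates. Integration by parts in those coordinates gives $\mathbb E[\delta\xi\mid v,y_a]=\delta\tilde\xi$. Let $X=\sigma\partial_v+v\chi\partial_y$ in the plane. By the list above, all relevant conditional expectations lie in
$$\mathcal W=\operatorname{span}\{\delta X,\ \delta\mathcal M_4X,\ \delta\zeta_1,\dots,\delta\zeta_N\}.$$
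Here $\mathcal M_4X$ is given by (8), and the $\zeta_i$ are the planar fields arising in the first case. Their components are $\chi^2$ times polynomials in $v$ and $\sigma$. Up to relabeling there are finitely many monomials, so $\mathcal W$ can be chosen independently of $m$. Its elements are odd in $y$.

We take $g$ to be the normalized component of $v\sigma(y)$ orthogonal to $\mathcal W$. To see that it is nonzero, suppose
$$v\sigma=c_1\,\delta X+c_2\,\delta\mathcal M_4X+\delta\zeta,\qquad\zeta\in\operatorname{span}\{\zeta_i\}.$$
We have
$$\delta B=v(y+2\sigma)\chi,\qquad\delta X=v\sigma+\delta B,\qquad\delta(v^2X)=v^2\delta X-2v\sigma .$$
For fixed $v$ and $y\to\infty$, also $\delta\zeta=O(y\chi^2)$. Letting $y\to\infty$ gives a polynomial identity in $v$, whose cubic coefficient is $c_2\overline{f_3}$. By (14), $c_2=0$, and then $c_1=1$. What remains is $v(y+2\sigma)\chi=O(y\chi^2)$. This is false for $v\ne0$, because $\chi>0$ and $\chi\to0$. $\square$

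*Proof of Theorem 4(a).* Take $k=4$ for softplus and $k=6$ for tanh, so that $k/(2k+2)=\tau_\sigma$. By Theorem 3(a), it remains to bound $D_k$. Put $\beta=\lambda/m\le\kappa$.

**A Gaussian shift.** By Proposition 7, we can write $U_\infty=\rho N+U'$, with $N\sim\mathcal N(0,I_m)$ independent of $U'$. Let $z$ be the label vector and $t\ge0$. Cauchy–Schwarz and the Gaussian shift formula give
$$\big(\mathbb E\sqrt{h(U_\infty)}\big)^2\le\mathbb Ee^{tz\cdot N}\;\mathbb E\big[h(U_\infty)e^{-tz\cdot N}\big]=e^{t^2m}Z(t),$$
where $Z(t)=\mathbb EL(Y_\infty-t\rho z)$ and $Y_\infty\sim\mathcal N(0,K)$. Hence
$$e^{-D_k}\le e^{t^2m}\,Z(t)/Z(0).\tag{16}$$

**Reduction to one dimension.** For orthonormal inputs, $K=s^2I+\overline\sigma^{\,2}\mathbf 1\mathbf 1^T$, where $s^2>0$ is the Gaussian variance of $\sigma$. Let $\ell(x)=1/(1+e^x)$, let $\zeta$ be standard normal, and set $\Gamma(x)=\mathbb Ee^{-\beta\ell(x+s\zeta)}$. Condition on the common component $b\sim\mathcal N(0,\overline\sigma^{\,2})$ of the outputs. Since the labels are balanced,
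$$Z(t)=\mathbb E\,\Pi_t(b)^{m/2},\qquad \Pi_t(b)=\Gamma(b-t\rho)\,\Gamma(-b-t\rho).$$
Differentiating under the expectation,
$$(\log\Gamma)'(x)\ge\beta e^{-\kappa}\,\mathbb E|\ell'(x+s\zeta)|>0.\tag{17}$$
In particular $\Pi_t\le\Pi_0$.

**Large $|b|$.** Let $\ell_1,\ell_2$ be independent copies of $\ell(b+s\zeta)$, with variance $\mathsf v(b)$. Since $\ell(-x)=1-\ell(x)$, we have $e^\beta\Pi_0(b)=\mathbb E\cosh(\beta(\ell_1-\ell_2))$. Thus
$$1+\beta^2\mathsf v(b)\le e^\beta\Pi_0(b)\le1+\beta^2\mathsf v(b)\cosh\kappa .$$
The function $\mathsf v$ is positive and continuous, and it tends to zero at infinity. Let $\mathsf v_0=\min_{|b|\le1}\mathsf v(b)$. Choose $R$ so that $\mathsf v(b)\cosh\kappa\le\mathsf v_0/2$ for $|b|>R$. For such $b$,
$$\frac{\Pi_t(b)}{\min_{|b'|\le1}\Pi_0(b')}\le\frac{1+\beta^2\mathsf v_0/2}{1+\beta^2\mathsf v_0}\le e^{-2c_1\beta^2}.$$
The event $|b|>R$ therefore contributes at most $e^{-c_1\beta^2m}Z(0)/\mathbb P(|b|\le1)$ to $Z(t)$.

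**Bounded $|b|$.** For $|b|\le R$ and $t\rho\le1$, (17) gives $\Pi_t(b)\le e^{-2c_2\beta t}\,\Pi_0(b)$.

Inserting both estimates into (16),
$$e^{-D_k}\le e^{t^2m}\big(e^{-c_2\beta tm}+Ce^{-c_1\beta^2m}\big),$$
where $c_1,c_2,C>0$ depend only on $\sigma$ and $\kappa$. Take $t=c_3\beta$ with $c_3=\min\{c_2/2,\sqrt{c_1/2},1/(\rho\kappa)\}$. Then $e^{-D_k}\le(1+C)e^{-c\beta^2m}$ for some $c=c(\sigma,\kappa)>0$. Since $\beta^2m=\lambda^2/m$, the proof is complete. $\square$
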